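# The Sharp $1/k$ Rate of Distributed Stochastic Gradient Methods Under Any Bit Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study strongly convex stochastic optimization by $N$ agents that can each broadcast $B$ bits per round. Dutta and Doan proved an $\mathcal O(1/k)$ rate under random quantization when the local objectives share a minimizer, the graph is fixed, and the quantizer does not saturate. We give a method that needs none of these conditions. For every $B\ge1$ and $\gamma\in(0,1]$, its mean-square error is at most $(1+\gamma)\sigma^2/(\mu^2Nk)+\mathcal O(k^{-3/2})$. Up to the factor $1+\gamma$, the leading term is optimal even for a centralized method. The additional rounds spent on communication are logarithmic in the accuracy and grow as the square root of the condition number. With one bit per coordinate, and over a polynomial range of parameters, their number matches up to a constant the lower bound for first-order methods that exchange real vectors.**

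***Index Terms*—Distributed optimization, quantized communication, time-varying networks, minimax rates.**

## I. Introduction

Consider $N\ge2$ agents that cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f^i(x),\tag{1}$$

where $f$ is $\mu$-strongly convex with minimizer $x^\star$. Agent $i$ can sample gradients of $f^i$ with variance at most $\sigma^2$, and can send short messages to its current neighbors.

Dutta and Doan [1] showed that the distributed consensus stochastic gradient (DCSG) method with random quantization has mean-square error $\mathcal O((d^2\Delta^2+N\sigma^2)C_\beta^2/k)$. Here $\Delta$ is the bin width, and $C_\beta$ grows polynomially with $N$ and with the inverse of the spectral gap $\rho$. Their theorem requires a fixed graph and a point that minimizes every $f^i$. Its proof also presumes that the iterates stay in the range of the quantizer. They ask whether the conditions can be relaxed and the dependence on $d$ reduced.

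**Main Contribution:** We keep the budget of one gradient sample and one finite message per round, and we change the algorithm. The messages may be as short as one bit in total. The graph may be directed and change in every round, the local objectives may be nonconvex, and the noise needs only a finite variance. For every $\gamma\in(0,1]$, the agents reach a common estimate with mean-square error $\varepsilon$ within

$$(1+\gamma)\frac{\sigma^2}{\mu^2N\varepsilon}+\mathcal O\!\left(\Big\lceil\frac dB\Big\rceil\Big(1+\frac\Lambda B\Big)\frac{\Lambda\sqrt\kappa}{\gamma\rho}\log\frac{W}{\gamma\varepsilon}\right)\tag{2}$$

rounds. Here $\kappa$ is the condition number, $\Lambda=\mathcal O(\log(Nd\kappa/(\gamma\rho)))$, and $W$ measures the initial conditions. Thus the dimension, the bit budget and the graph all disappear from the leading term. Section V gives lower bounds for both terms.

### A. Related Work

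Without a shared minimizer, the known rates for two-time-scale methods are about $k^{-1/3}$ [2] and $k^{-1/2}$ [3], [4]. The closest result to ours is that of Sarkar et al. [5], whose primal-dual method attains $\mathcal O(1/k)$ without a shared minimizer, under a condition weaker than strong convexity. Its constant depends on the quantization noise and on the network. The graph is fixed, and the quantizer is again used as if it never saturated.

CHOCO-SGD [6] and CEDAS [7] attain the centralized order of convergence on fixed graphs. They assume a compressor with a relative error bound on all of $\mathbb R^d$, which a fixed finite codebook cannot provide. Finite-bit linear convergence with exact gradients is proved in [8]. Moniqua [9] can use one bit per coordinate, on a fixed graph and with bounded stochastic gradients.

With real-valued messages, Sun and Yuan [10] obtain an accelerated stochastic rate in function value on fixed graphs, with an extra $\log(1/\varepsilon)$ in the statistical term. On time-varying graphs, the deterministic complexity for uniformly conditioned objectives has order $\rho^{-1}\sqrt\kappa\log(1/\varepsilon)$ [11]. A further logarithm is necessary when the local smoothness constants differ [12]. We know of no earlier finite-bit method that attains this last bound, with or without the sharp statistical constant.

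Several of our tools are borrowed. Decoding a lattice point from its color and the receiver's own state follows [9], [13]. The average-preserving update appears in [14], and the telescoping argument in Lemma 1 adapts the local divergence bound of Sauerwald and Sun [15]. We also use zooming quantizers [16], gradient tracking [17], accelerated stochastic approximation [18], growing batches [19], and a Lyapunov function of the type used in [20]. The main new ingredient is an averaging routine that keeps the speed of unquantized gossip on changing graphs and verifies its own output with certainty. We combine it with an analysis of acceleration that preserves the statistical constant.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Superscripts label agents, and a bar denotes the average over agents. The letter $C$ and the symbol $\mathcal O$ stand for absolute constants, except in informal descriptions of rates in $k$.

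**Random Quantization.** The map $\mathcal Q_\Delta$ rounds each entry of a vector independently to one of the two adjacent points of $\Delta\mathbb Z$, with probabilities that make the result unbiased. Each entry of the error has magnitude less than $\Delta$ and lies in an interval of length $\Delta$ determined by the input.

## II. Accelerated Stochastic Gradient With Verified Quantized Averaging

In round $k$, each agent may evaluate one stochastic gradient and broadcast one word of $B$ bits. The network is a nonnegative matrix $\mathbf A_k=[a_k^{ij}]$. Agent $i$ receives the words of the agents $j$ with $a_k^{ij}>0$ and knows the weights in its own row. The agents need no identifiers, shared randomness, or knowledge of future graphs. The setting of [1] with a $b$-bit quantizer is the case $B=bd$ with $\mathbf A_k$ constant.

All communication takes place in a routine $\mathrm{AVG}(r)$, which is constructed in Appendix B. It takes a common scale $r>0$ and local inputs $u^i$, and it lasts exactly $\tau$ rounds. At the end, either all agents accept or all reject. If they accept, they hold a common vector $w$ and local residuals $\tilde u^i$ such that

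$$w+\frac1N\sum_i\tilde u^i=\bar u,\qquad \max_i\|\tilde u^i\|\le \frac rK.\tag{3}$$

Algorithm 1 uses this routine to track the average of the minibatch gradients. Its parameters are given in Section III.

---

**Algorithm 1**

**Initialize:** a common point $x_0=z_0$, the scale $r=r_{-1}=NLR_0$, and $s_{-1}=u^i=g_{-1}^i=0$.

**Stage $t=0,1,\dots$:** each agent $i$ does the following.

1. Set $y_t=(1-\lambda)x_t+\lambda z_t$. Sample gradients of $f^i$ at $y_t$ for $M_t$ rounds, and let $g_t^i$ be their mean.
2. Set $u^i\leftarrow u^i+g_t^i-g_{t-1}^i$ and $r\leftarrow r/2$.
3. Call $\mathrm{AVG}(r)$. After each rejection, double $r$ and call it again on the same inputs.
4. On acceptance, set $r_t=r$, $s_t=s_{t-1}+w$, $u^i\leftarrow\tilde u^i$, and

$$z_{t+1}=(1-\theta)z_t+\theta\Big(y_t-\frac{s_t}{\mu}\Big),\qquad x_{t+1}=(1-\lambda)x_t+\lambda z_{t+1}.\tag{4}$$

**Estimate after round $k\ge h$:** let $t$ be the largest index with $k_t:=n_t+4\tau t\le k$. Set $\hat x_k=z_t$ if stages $0,\dots,t-1$ were completed with at most $3t$ calls. Otherwise set $\hat x_k=x_0$.

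---

The variables $x_t,y_t,z_t,s_t,r_t$ and $\hat x_k$ are identical at all agents, so the consensus error is zero.

## III. Technical Assumptions and Preliminaries

The following assumptions are in force throughout.

**Assumption 1 (Smoothness):** Each $\nabla f^i$ is $L^i$-Lipschitz. We put $L=\frac1N\sum_iL^i$.

**Assumption 2 (Strong Convexity):** The function $f$ is $\mu$-strongly convex. We put $\kappa=L/\mu\ge1$.

**Assumption 3 (Noise):** Given the past, the gradient samples of different agents are independent and unbiased, and each has mean-square error at most $\sigma^2$.

**Assumption 4 (Network):** Each $\mathbf A_k$ is doubly stochastic, with second largest singular value at most $1-\rho$ for some $\rho\in(0,1]$. The sequence is arbitrary but fixed in advance.

*Remark 1:* Assumptions 1–3 are those of [1], where $L$ denotes the sum of the $L^i$ instead of their mean. If Assumption 4 holds only for averages of $P$ consecutive matrices, the agents can repeat each message $P$ times. Our upper bounds then hold with $\tau$ multiplied by $P$.

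Fix any $\gamma\in(0,1]$, $h>0$ and $R_0>0$. The number $R_0$ is a guess of $\|x_0-x^\star\|$ and need not be an upper bound. The parameters of Algorithm 1 are

$$\eta=\frac{\gamma}{16},\quad \lambda=\frac\eta{\sqrt\kappa},\quad \theta=\frac{\lambda}{2-\lambda},\quad K=\frac{5N\kappa}{\eta^2},$$

$$n_t=h(1-\lambda/2)^{-t},\qquad M_t=\lceil n_{t+1}-n_t\rceil=\lceil\lambda n_{t+1}/2\rceil.\tag{5}$$

The routine $\mathrm{AVG}(r)$ splits its inputs into blocks of at most $m=\max\{1,\lfloor B/5\rfloor\}$ coordinates. On each block it runs

$$p_{l+1}^i=p_l^i+\beta\Big(\sum_j a^{ij}_{(l)}q_l^j-q_l^i\Big),\tag{6}$$

where $q_l^i$ is a quantized version of $p_l^i$, and $\mathbf A_{(l)}$ is the matrix of the round scheduled for step $l$. This update preserves $\bar p_l$. Its parameters are

$$\Lambda=20+2\log\frac{KNd}\rho,\qquad \beta=\frac{m}{512(m+\Lambda)},$$

$$\delta_l=16r\sqrt N(1-\beta\rho)^{l/2},\qquad \Delta_l=\delta_l/\sqrt m.\tag{7}$$

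Three lemmas, proved in the Appendix, describe the iterates. The first shows that the rounding errors at an agent do not accumulate, however slowly the network mixes.

**Lemma 1:** Let the vectors $p_0^i$ have dimension at most $m$ and norm at most $r$. Suppose that, given the past, the entries of the errors $q_l^i-p_l^i$ of all agents are independent, have mean zero, and each lie in an interval of length $\Delta_l$. Then, for every $i$ and $l$,

$$\mathbb P\big(\|p_l^i-\bar p_0\|>\delta_l/8\big)\le e^{-\Lambda}.$$

**Lemma 2:** For every $B\ge1$ there is a routine $\mathrm{AVG}(r)$ of fixed duration

$$\tau=\mathcal O\Big(\Big\lceil\frac dB\Big\rceil\Big(1+\frac\Lambda B\Big)\frac\Lambda\rho\Big)\tag{8}$$

with the following properties. For all inputs and all random choices, the agents reach the same verdict, and acceptance implies (3). If $\max_i\|u^i\|\le r$, they accept with probability at least $7/8$, conditionally on the history before the call.

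For the third lemma, let

$$R=\|x_0-x^\star\|,\qquad \zeta=\max_i\|\nabla f^i(x^\star)\|,\qquad S=\frac{\sigma^2}{\mu^2N},$$

$$U=\kappa R^2+R_0^2+\frac{\zeta^2}{N^2L^2},\qquad v_t=U\Big(\frac h{n_t}\Big)^{3/2}+\frac{S}{(1-6\eta)n_t}.\tag{9}$$

Since $(1-\lambda/2)^{3/2}\ge1-\lambda$, we have

$$\tfrac78v_t\le(1-\lambda)v_t\le v_{t+1}\le v_t.\tag{10}$$

**Lemma 3:** Every stage ends almost surely, and for all $t\ge0$,

$$\mathbb E\|z_t-x^\star\|^2\le v_t,\qquad \mathbb E\,r_t^2\le 900N^2L^2v_t/\eta.$$

## IV. Main Results

We now bound the error after a given number of rounds, counting both sampling and communication. The initial conditions enter through

$$W=\kappa R^2+R_0^2+\frac{\zeta^2}{N^2L^2}+\frac{R^4}{\gamma^2R_0^2}.$$

**Theorem 1:** Let $B\ge1$, and run Algorithm 1 with the parameters (5) and with $\tau$ as in (8).

(a) Put $\Gamma_k=4\tau+128\gamma^{-1}\tau\sqrt\kappa\log(k/h)$. For every $k\ge h$ with $k>\Gamma_k$,

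$$\mathbb E\|\hat x_k-x^\star\|^2\le\frac{(1+\gamma)\sigma^2}{\mu^2N(k-\Gamma_k)}+CW\Big(\frac{h}{k-\Gamma_k}\Big)^{3/2}.\tag{11}$$

(b) For every $\varepsilon\in(0,W/2]$, one can choose $h$ so that $\mathbb E\|\hat x_k-x^\star\|^2\le\varepsilon$ at a deterministic time

$$k\le(1+\gamma)\frac{\sigma^2}{\mu^2N\varepsilon}+\frac{C\tau\sqrt\kappa}{\gamma}\log\frac W{\gamma\varepsilon}.\tag{12}$$

The second term of (12) also bounds the number of rounds in which messages need to be sent.

*Remark 2:* Part (a), with $h=1$ for instance, needs no knowledge of $\sigma$, $R$, $\zeta$ or the horizon. The coefficient $(d^2\Delta^2+3N\sigma^2)C_\beta^2$ of $1/k$ in [1] is replaced by $(1+\gamma)\sigma^2/(\mu^2N)$. Part (b), which is (2), uses bounds on $\sigma$ and $W$ to tune $h$. For $\sigma>0$, letting $\gamma$ tend to zero slowly with $\varepsilon$ gives $(1+o(1))\sigma^2/(\mu^2N\varepsilon)$ rounds. With one bit per coordinate and $d\ge\Lambda$, we have $\tau=\mathcal O(\Lambda/\rho)$.

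*Proof:* Fix $t$ and $k\in[k_t,k_{t+1})$. Let $\mathcal L$ be the event that stages $0,\dots,t-1$ need more than $3t$ calls. Outside $\mathcal L$, these stages last at most $n_t+t+3t\tau\le k_t$ rounds, so $\hat x_k=z_t$. On $\mathcal L$, we have $\hat x_k=x_0$. By Lemma 3,

$$\mathbb E\|\hat x_k-x^\star\|^2\le v_t+R^2\,\mathbb P(\mathcal L).$$

A stage with $j$ calls multiplies the scale by $2^{j-2}$. The first $t$ stages therefore make exactly $2t+\log_2(r_{t-1}/r_{-1})$ calls. The event $\mathcal L$ is empty for $t=0$. For $t\ge1$, Markov's inequality, Lemma 3 and (10) give

$$\mathbb P(\mathcal L)=\mathbb P(r_{t-1}>2^tNLR_0)\le\frac{1029\,v_t}{\eta\,4^tR_0^2}.$$

Young's inequality now yields

$$R^2\,\mathbb P(\mathcal L)\le R^2\sqrt{\mathbb P(\mathcal L)}\le\eta v_t+\frac{258R^4}{\eta^24^tR_0^2}.$$

Since $4^{-t}\le(h/n_t)^{3/2}$ and $(1+\eta)(1-7\eta)\le1-6\eta$, we obtain

$$\mathbb E\|\hat x_k-x^\star\|^2\le\frac{S}{(1-7\eta)n_t}+C_1W\Big(\frac h{n_t}\Big)^{3/2}\tag{13}$$

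with an absolute constant $C_1\ge1$.

For (a), the inequalities $he^{\lambda t/2}\le n_t\le k$ imply $4\tau(t+1)\le\Gamma_k$. Hence $k<k_{t+1}\le n_{t+1}+\Gamma_k$, and so $n_t\ge(1-\lambda/2)(k-\Gamma_k)$. Substitute this into (13) and use

$$(1-7\eta)(1-\lambda/2)\ge1-\gamma/2\ge1/(1+\gamma).$$

For (b), take $t=\lceil(2/\lambda)\log(9C_1W/(\gamma\varepsilon))\rceil$. Choose $h$ so that $n_t=1+(1+\gamma)S/\varepsilon$, and let $k=\lceil k_t\rceil$. This $k$ satisfies (12). Because $(1-7\eta)^{-1}\le1+7\gamma/9$, the first term of (13) is at most $(1-\gamma/9)\varepsilon$. The second is at most $\gamma\varepsilon/9$. Finally, the first $3t$ calls determine $\hat x_k$, so $3t\tau$ rounds of communication suffice. ∎

*Remark 3:* The proof uses only the properties listed in Lemma 2. On a fixed undirected graph with a given rooted spanning tree of depth $D_0$, it therefore applies with $\tau=\mathcal O(D_0+\lceil d/B\rceil\log(KNd))$. In that case the agents reject if some $\|u^i\|>r$. Otherwise they round their inputs to the grid of width $r/(K\sqrt d)$ and keep the rounding errors as residuals. They add the resulting integers up the tree in a pipeline, least significant bits first, and the root streams the sum back.

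## V. Lower Bounds

We compare Theorem 1 with three lower bounds. None is claimed as new. Part (i) is a classical Bayes calculation, part (ii) is a version of the bounds in [11], [12], and part (iii) is the counting argument of [21]. We prove them so that the comparison is made within one model.

A *span method* starts at zero and may exchange real vectors. Every vector that an agent forms must be a linear combination of gradients it has computed and vectors it has received.

**Proposition 1:**

(i) For $\sigma>0$, there is a family of problems with $x^\star\sim\mathcal N(0,\mathbf I/d)$ and $\zeta=0$ on which every method, even with unlimited communication, has average mean-square error at least $\sigma^2/(\mu^2Nk+\sigma^2)$ after $k$ rounds.

(ii) Let $1/N\le\rho\le1/10$ and $\kappa>1$. Put $\chi=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $n=1+\lfloor10\rho k/\log(5\rho N)\rfloor$. If $d\ge2n$, there is a noiseless problem satisfying Assumptions 1–4 on which every span method has squared error at least $R^2\chi^{2n}/2$ after $k$ rounds.

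(iii) Let $\rho\le1/10$. For every $B$-bit method and every $k$, there is a noiseless problem with $\kappa=1$ and $\|x^\star\|\le R$ on which some agent has mean-square error at least $\frac12R^2\,4^{-(Bk+1)/d}$ after $k$ rounds.

*Remark 4:* The quantity $W$ is integrable over the family in (i), so the factor $1+\gamma$ in (11) cannot be replaced by a number below one. By (iii), the second term of (12) must grow at least linearly in $d/B$.

For the comparison with (ii), fix $\gamma$ and $c$, and suppose that

$$B=d,\quad \log N\le d\le N^c,\quad 4\le\kappa\le N^c,\quad N^{-1/2}\le\rho\le1/10.$$

The problem in (ii) has $\zeta\le NLR$, so $W$ has order $\kappa R^2$ when $R_0=R$. If $\varepsilon\le R^2/(C\kappa)$ and $d\ge C\sqrt\kappa\log(R^2/\varepsilon)$, then the second term of (12) and the number of rounds required by (ii) both have order

$$\frac{\sqrt\kappa\,\log N}{\rho}\log\frac{R^2}\varepsilon.$$

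In this range, one bit per coordinate does as well as real-valued messages, up to a factor depending only on $\gamma$ and $c$.

*Proof:* (i) Take $f^i(x)=\frac\mu2\|x-x^\star\|^2$ with gradient noise $\mathcal N(0,\sigma^2\mathbf I/d)$. The samples amount to at most $Nk$ independent Gaussian observations of $x^\star$. With all $Nk$ of them, the posterior covariance has trace $(1+\mu^2Nk/\sigma^2)^{-1}$.

(ii) We first construct the matrices. For a nonempty proper subset $\mathcal S$ of agents, let $s=\min\{|\mathcal S|,N-|\mathcal S|\}$ and $b=\lceil10\rho s\rceil\le s$. Let $\mathbf\Pi$ average separately over $\mathcal S$ and over its complement. Let $\mathbf P$ swap $b$ disjoint pairs across the cut. The matrix $\mathbf A=(\mathbf\Pi+\mathbf P)/2$ is symmetric and doubly stochastic, with eigenvalues at least $-1/2$.

For $x\perp\mathbf1$, put $y=x-\mathbf\Pi x$ and

$$\mathcal E=x^T(\mathbf I-\mathbf A)x=\tfrac12\|y\|^2+\tfrac12\sum_{\text{pairs}}(x_i-x_j)^2.$$

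If $\alpha$ is the difference of the two group means, then $b\alpha^2\le2\sum_{\text{pairs}}(x_i-x_j)^2+4\|y\|^2\le8\mathcal E$. Hence

$$\|x\|^2\le s\alpha^2+\|y\|^2\le0.8\,\mathcal E/\rho+2\mathcal E\le\mathcal E/\rho,$$

so $\mathbf A$ satisfies Assumption 4.

Divide time into phases. An odd phase starts with $\mathcal S=\{1\}$. In each round, $b$ members of $\mathcal S$ are paired with the next $b$ agents in increasing order, who then join $\mathcal S$. The phase ends when agent $N$ joins. Even phases do the same in reverse order. The quantity $|\mathcal S|+1/(10\rho)$ grows by a factor of at most $1+10\rho$ per round, so each phase lasts at least $\log(5\rho N)/(10\rho)$ rounds.

Now write $x(j)$ for the coordinates of $x\in\mathbb R^d$, with $x(0)=1$. Let $F_j=(x(j)-x(j+1))^2$ for $0\le j<d$, and let $F_d=(1-\chi)x(d)^2$. Every agent holds $\frac\mu2\|x\|^2$. In addition, agent $1$ holds $\frac{N(L-\mu)}8\sum_{j\text{ even}}F_j$, and agent $N$ holds the corresponding sum over odd $j$. These two agents have smoothness constant $\mu+N(L-\mu)/2$, so the mean constant is $L$.

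The identity $\chi+\chi^{-1}=2+4/(\kappa-1)$ shows that $x^\star(j)=\chi^j$. Also $\zeta\le NLR$, because $\nabla f^i(0)=0$ for $i\ne1$ and the local gradients at $x^\star$ sum to zero.

Coordinate $j$ can first become nonzero only at the owner of $F_{j-1}$, and for $j>1$ only after that agent has received coordinate $j-1$. By induction, coordinate $j$ is confined to $\mathcal S$ during phase $j$, and it reaches the owner of $F_j$ only when that phase ends. After $k$ rounds, all vectors are therefore supported on the first $n$ coordinates. The squared error is at least $\sum_{j=n+1}^d\chi^{2j}\ge R^2\chi^{2n}/2$.

(iii) Use the fixed matrix above with $\mathcal S=\{N\}$, so that agent $N$ hears only one other agent. Let $f^1(x)=\frac\mu2\|x-Nx^\star\|^2$ and $f^i(x)=\frac\mu2\|x\|^2$ for $i>1$, with $x^\star$ uniform in the ball of radius $R$. Given the random choices of the method, the output of agent $N$ takes at most $2^{Bk}$ values. Balls of radius $R\,2^{-(Bk+1)/d}$ around these values cover at most half of the volume. ∎

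## VI. Concluding Remarks

A finite bit budget and a changing network affect only the lower-order terms of the error in problem (1), and no shared minimizer is needed. This answers both questions of [1] for its communication model, although by a different algorithm. We make no new claim about DCSG itself.

Three questions remain. We have not shown that the product of the factors in (8) is optimal when $B$ is much smaller than $d$ or $\Lambda$. Our analysis does not cover graphs chosen in reaction to the messages. Finally, we do not count local computation, and the lattice decoder in Appendix B uses exhaustive search. Running $B$ copies of the one-bit routine in parallel avoids this search and gives $\tau=\mathcal O(\lceil d/B\rceil\Lambda^2/\rho)$. It would be useful to attain (8) with an equally simple decoder.

## Appendix

### A. Proof of Lemma 1

Fix an agent $i$ and a step $n$. Let $\mathbf P_l$ and $\mathbf E_l$ have rows $(p_l^j)^T$ and $(q_l^j-p_l^j)^T$, and let $\mathbf\Phi_l=(1-\beta)\mathbf I+\beta\mathbf A_{(l)}$. Then (6) reads

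$$\mathbf P_{l+1}=\mathbf\Phi_l\mathbf P_l+(\mathbf\Phi_l-\mathbf I)\mathbf E_l.$$

Let $\psi_n$ be the $i$th unit vector minus $\mathbf 1/N$, and define $\psi_l=\mathbf\Phi_l^T\psi_{l+1}$ backward in time. These vectors are deterministic and orthogonal to $\mathbf 1$, and

$$p_n^i-\bar p_0=\mathbf P_0^T\psi_0+Z,\qquad Z=\sum_{l<n}\mathbf E_l^T(\psi_l-\psi_{l+1}).$$

Expanding the square of a convex combination gives

$$\begin{aligned}\|\psi_l\|^2&=(1-\beta)\|\psi_{l+1}\|^2+\beta\|\mathbf A_{(l)}^T\psi_{l+1}\|^2-\frac{1-\beta}\beta\|\psi_l-\psi_{l+1}\|^2\\&\le(1-\beta\rho)\|\psi_{l+1}\|^2-\frac1{2\beta}\|\psi_l-\psi_{l+1}\|^2.\end{aligned}$$

Multiply by $\Delta_l^2$ and sum over $l<n$. Since $\Delta_{l+1}^2=(1-\beta\rho)\Delta_l^2$ and $\|\psi_n\|\le1$,

$$\Delta_0^2\|\psi_0\|^2+\frac1{2\beta}\sum_{l<n}\Delta_l^2\|\psi_l-\psi_{l+1}\|^2\le\Delta_n^2.\tag{14}$$

In particular, $\|\mathbf P_0^T\psi_0\|\le r\sqrt N\Delta_n/\Delta_0=\delta_n/16$.

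Apply Hoeffding's lemma conditionally at each step. By (14), every vector $a$ satisfies

$$\mathbb E e^{\langle a,Z\rangle}\le e^{\beta\Delta_n^2\|a\|^2/4}.$$

Averaging this over $a\sim\mathcal N(0,\mathbf I/(\beta\Delta_n^2))$ gives $\mathbb E\exp(\|Z\|^2/(2\beta\Delta_n^2))\le2^{m/2}$. As $\delta_n^2=m\Delta_n^2$, Markov's inequality yields

$$\mathbb P(\|Z\|>\delta_n/16)\le2^{m/2}e^{-m/(512\beta)}=2^{m/2}e^{-m-\Lambda}\le e^{-\Lambda}.\qquad∎$$

### B. Proof of Lemma 2

Let $D=\lceil\rho^{-1}\log(2N)\rceil$. Every entry of a product of $D$ consecutive matrices is at least $1/N-(1-\rho)^D>0$. If the agents repeatedly broadcast the OR of their own bit and all bits heard so far, they therefore all learn the global OR in $D$ rounds. We call this *flooding*, and $B$ floods can run in parallel. The routine ends by flooding an alarm bit, and the agents accept exactly when nobody has raised an alarm. Their verdicts thus always agree.

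Set

$$T=\Big\lceil\frac{2\log(8K\sqrt{Nd})}{\beta\rho}\Big\rceil,\qquad \omega=(1-\beta\rho)^{T/2}\le\frac1{8K\sqrt{Nd}}.$$

Then $T\le\Lambda/(\beta\rho)+1$ and $\log(1/\omega)=\mathcal O(\Lambda)$. The blocks are processed one after another on a fixed schedule, each starting from the corresponding block of $u^i$. The residual will be $\tilde u^i=p_T^i-w$. There are at most $d$ blocks and $\sqrt d\,\delta_T/2\le r/K$. Hence (3) holds provided that

$$w\text{ is common},\qquad \bar p_T=\bar u,\qquad \|p_T^i-w\|\le\delta_T/2\text{ on each block}.\tag{15}$$

For inputs of norm at most $r$, we will apply Lemma 1 to an auxiliary process. Conditioning on the history before the call fixes the starting round, and hence the matrices. Let $\mathcal G$ be the event that the auxiliary process satisfies $\|p_l^i-\bar u\|\le\delta_l/8$ on all blocks, at all agents and at all steps $l\le2T$. Since $1/\beta\le1024\Lambda$, we have $2T+1\le2051\Lambda^2/\rho$. Using $\Lambda^2\le e^{\Lambda/2}$, we get

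$$\mathbb P(\mathcal G^c)\le Nd(2T+1)e^{-\Lambda}\le2051e^{-10}<1/8.$$

It remains to construct the routine so that acceptance implies (15) and $\mathcal G$ implies acceptance.

**Case $B\le4$.** Here $m=1$, and only one bit per round is used. For each coordinate, the agents keep a common center $w$, initially zero, and perform $T$ steps of (6).

In step $l$, agent $i$ clips a copy of $p_l^i$ to $[w-\delta_l/2,\,w+\delta_l/2]$. It rounds this copy without bias to an endpoint $q_l^i$ and announces which endpoint it chose. Before every step $l$ that is a multiple of $\lfloor1/(2\beta\rho)\rfloor$, the agents flood whether some $p_l^i$ exceeds $w$. They increase $w$ by $\delta_l/8$ if so, and decrease it by $\delta_l/8$ otherwise. At the end, agent $i$ raises an alarm if $|p_T^i-w|>\delta_T/2$.

The center is always common, so all messages are decoded correctly and acceptance implies (15).

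Let the auxiliary process follow the actual one until clipping is first needed, and have zero rounding errors from that step on. Lemma 1 applies to it. We show by induction that, on $\mathcal G$, we have $|w-\bar u|\le3\delta_l/8$ for all $l\le T$. This bound gives $|p_l^i-w|\le\delta_l/2$, so there is no clipping and no alarm.

Initially $|\bar u|\le r\le\delta_0/16$. Before an upward move, $\bar u-w\in[-\delta_l/8,3\delta_l/8]$. Before a downward move, $\bar u-w\in[-3\delta_l/8,0]$. In both cases $|w-\bar u|\le\delta_l/4$ after the move. Up to the next move, $\delta_l$ retains at least a fraction $1/\sqrt2>2/3$ of its value, which completes the induction.

Each coordinate takes $T$ steps and $\mathcal O(\Lambda)$ floods. The total is $\mathcal O(d\Lambda^2/\rho)$ rounds, as (8) requires.

**Case $B\ge5$.** The number of points $a\in\mathbb Z^m$ with $\|a\|<4\sqrt m$ is at most

$$e^{m/2}\Big(\sum_{j\in\mathbb Z}e^{-j^2/32}\Big)^m\le\big(\sqrt e\,(1+\sqrt{32\pi})\big)^m<2^{5m}.$$

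Greedy coloring therefore gives a fixed coloring of $\mathbb Z^m$ with at most $2^B$ colors in which distinct points of one color are at least $4\sqrt m$ apart. A shorter block is padded with zeros for this purpose. The routine has three parts.

*1) Gossip.* Perform $2T$ steps of (6) on each block, with $q_l^j=\mathcal Q_{\Delta_l}(p_l^j)$. Agent $j$ sends the color of $q_l^j/\Delta_l$. Agent $i$ decodes it as the point of $\Delta_l\mathbb Z^m$ of that color at distance less than $2\delta_l$ from $p_l^i$. There is at most one such point, and if there is none the agent substitutes $q_l^i$. Since $\|q_l^j-p_l^j\|<\delta_l$,

$$\|p_l^i-p_l^j\|\le\delta_l\quad\Longrightarrow\quad\text{agent }i\text{ decodes }q_l^j\text{ correctly}.\tag{16}$$

*2) Agreement.* Agent $i$ forms the integer vector $c^i=\lfloor p_{2T}^i/\delta_{2T}\rfloor\in\mathbb Z^d$. For each coordinate, three floods reveal which residues modulo $3$ occur among the agents. Agent $i$ lowers an entry of $c^i$ by one if the residue of that entry minus one occurs. It then sets $w^i=\delta_{2T}c^i$.

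*3) Verification.* Agent $i$ raises an alarm if $\|p_l^i-w^i\|>\delta_l/2$ on some block for some $l\le T$. It also raises an alarm, and replaces $c^i$ by zero, if an entry of $c^i$ exceeds $\omega^{-2}$ in magnitude. It then broadcasts a fixed-length encoding of $c^i$, which has $\mathcal O(d\Lambda)$ bits, at $B$ bits per round. It raises an alarm whenever it hears a word different from its own.

Suppose that no alarm is raised. By Assumption 4, the graph of every round is strongly connected, so any disagreement in a word would have been noticed. All $w^i$ therefore equal one vector $w$. The first test gives $\|p_l^i-p_l^j\|\le\delta_l$ on every block for all $l\le T$. By (16), the first $T$ steps were decoded correctly, so $\bar p_T=\bar u$. This proves (15).

For the auxiliary process, take (6) with perfect decoding and the same random choices. On $\mathcal G$, induction with (16) shows that the actual process coincides with it. In each coordinate, the integers formed in part 2 then take at most two consecutive values, and every agent ends with the smallest. Thus $w$ is common, and each of its entries is within $2\delta_{2T}$ of the corresponding entry of $\bar u$. Consequently,

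$$\|w-\bar u\|\le2\sqrt d\,\omega\,\delta_T\le\delta_T/4,$$

and the entries of $c^i$ have magnitude at most $r/\delta_{2T}+2\le\omega^{-2}$. Every test is therefore passed.

The number of rounds is

$$2T\lceil d/B'\rceil+(\lceil3d/B\rceil+1)D+\mathcal O(\lceil d\Lambda/B\rceil),\qquad B'=m\ge B/9,$$

which satisfies (8). ∎

### C. Proof of Lemma 3

Translate coordinates so that $x^\star=0$.

*1) The scale.* Let $H_t=\max_i\|g_t^i-\nabla f^i(0)\|$, so that $H_{-1}=\zeta$. By (3), the inputs in stage $t$ have norm at most $r_{t-1}/K+H_t+H_{t-1}$. Let $r'$ be the first of the scales $r_{t-1}/2,\,r_{t-1},\,2r_{t-1},\dots$ that bounds all the input norms. Since $K\ge8$,

$$r'\le\max\{r_{t-1}/2,\ 4(H_t+H_{t-1})\}.$$

Let $J$ count the rejections at scales $r'$ and above. Given the history before the first call of the stage, Lemma 2 yields $\mathbb P(J\ge j)\le8^{-j}$. The stage therefore ends almost surely, and the conditional mean of $4^J$ is at most $1+\sum_{j\ge1}3\cdot4^{j-1}8^{-j}=7/4$. As $r_t\le2^Jr'$,

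$$\mathbb E\,r_t^2\le\tfrac7{16}\,\mathbb E\,r_{t-1}^2+28\,\mathbb E(H_t+H_{t-1})^2.\tag{17}$$

By (3) and induction, $s_t+\bar u=\bar g_t$ at the end of stage $t$. Define

$$\nu_t=\frac{\bar g_t-\nabla f(y_t)}\mu,\qquad e_t=\frac{s_t-\bar g_t}\mu.$$

Then $\|e_t\|\le r_t/(\mu K)$. Given the history before stage $t$, the vector $\nu_t$ has mean zero and second moment at most $S/M_t\le2S/(\lambda n_{t+1})$.

*2) One accelerated step.* The function

$$\varphi(x)=\frac{f(x)-f(0)}\mu-\frac12\|x\|^2$$

is convex, nonnegative and $\kappa$-smooth, with $\varphi(0)=0$. We use the Lyapunov function $V_t=\varphi(x_t)+\|z_t\|^2$, which satisfies $V_0\le\kappa R^2$.

Drop the index $t$ and mark the index $t+1$ by a plus sign. From (4),

$$x^+-y=\lambda(z^+-z),\qquad z^+=(1-\theta)z-\theta(\nabla\varphi(y)+\nu+e).$$

Apply smoothness at $y$, write $x^+=(1-\lambda)x+\lambda z^+$, and use the tangent inequality from $y$ to each of $x$ and $0$. This gives

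$$\varphi(x^+)\le(1-\lambda)\varphi(x)+\lambda\langle\nabla\varphi(y),z^+\rangle+\frac{\kappa\lambda^2}2\|z^+-z\|^2.$$

Since $\lambda=2\theta/(1+\theta)$, we also have the identity

$$\begin{aligned}\lambda\langle\nabla\varphi(y)+\nu+e,z^+\rangle&=\frac2{1+\theta}\langle(1-\theta)z-z^+,z^+\rangle\\&=(1-\lambda)\big(\|z\|^2-\|z^+-z\|^2\big)-\|z^+\|^2.\end{aligned}$$

Combining the two and using $1-\lambda-\kappa\lambda^2/2\ge1-2\eta$, we get

$$V^+\le(1-\lambda)V-(1-2\eta)\|z^+-z\|^2-\lambda\langle\nu+e,z^+\rangle.$$

By Young's inequality,

$$-\lambda\langle\nu,z^+-z\rangle-(1-2\eta)\|z^+-z\|^2\le\frac{\lambda^2\|\nu\|^2}{4(1-2\eta)},$$

and $-\langle e,z^+\rangle\le\eta V^++\|e\|^2/(4\eta)$. The remaining term $-\lambda\langle\nu,z\rangle$ has mean zero. Therefore

$$(1-\eta\lambda)\,\mathbb EV_{t+1}\le(1-\lambda)\,\mathbb EV_t+\frac{\lambda S}{2(1-2\eta)n_{t+1}}+\frac\lambda{4\eta}\mathbb E\|e_t\|^2.\tag{18}$$

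No independence between $e_t$ and $\nu_t$ is needed here.

The sequence (9) satisfies

$$(1-\lambda)v_t+\frac{\lambda S}{2(1-2\eta)n_{t+1}}\le(1-2\eta\lambda)v_{t+1}.\tag{19}$$

For the terms containing $U$, this follows from $(1-\lambda)(1-\lambda/2)^{-3/2}\le(1-\lambda/2)^{1/2}\le1-2\eta\lambda$. For the terms containing $S$, it follows from $(1-\lambda)/n_t\le(1-\lambda/2)/n_{t+1}$ and $1-6\eta\le(1-2\eta)(1-4\eta)$.

*3) Induction.* Put $G=N^2L^2/\eta$ and $v_{-1}=v_0$. We prove that, for all $t\ge0$,

$$\mathbb EV_t\le v_t,\quad \mathbb E\|x_t\|^2\le4v_t,\quad \mathbb EH_{t-1}^2\le3Gv_{t-1},\quad \mathbb E\,r_{t-1}^2\le900Gv_{t-1}.\tag{20}$$

For $t=0$, these bounds follow from the definition of $U$.

Assume (20) for some $t$. Then $\mathbb E\|y_t\|^2\le4v_t$ by convexity, and

$$\mathbb EH_t^2\le\sum_i(L^i)^2\,\mathbb E\|y_t\|^2+\frac{N\sigma^2}{M_t}\le4N^2L^2v_t+\frac{2N^2\mu^2}\lambda v_t\le3Gv_t.$$

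By (10), $\mathbb E(H_t+H_{t-1})^2\le13Gv_t$. Hence (17) gives

$$\mathbb E\,r_t^2\le(450+364)Gv_t\le900Gv_t.$$

The choice of $K$ now yields $\mathbb E\|e_t\|^2\le36\eta^3v_t\le4\eta^2v_{t+1}$. Substituting this and (19) into (18) gives $\mathbb EV_{t+1}\le v_{t+1}$. Finally, by Minkowski's inequality and (10),

$$(\mathbb E\|x_{t+1}\|^2)^{1/2}\le2(1-\lambda)\sqrt{v_t}+\lambda\sqrt{v_{t+1}}\le\big(2\sqrt{1-\lambda}+\lambda\big)\sqrt{v_{t+1}}\le2\sqrt{v_{t+1}}.$$

This proves (20) for $t+1$. The lemma follows because $\|z_t\|^2\le V_t$. ∎

## References

[1] A. Dutta and T. T. Doan, "On the $\mathcal O(1/k)$ convergence of distributed gradient methods under random quantization," *IEEE Control Syst. Lett.*, vol. 8, 2024, doi: 10.1109/LCSYS.2024.3519013.

[2] T. T. Doan, S. T. Maguluri, and J. Romberg, "Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach," *IEEE Trans. Autom. Control*, vol. 66, no. 10, 2021.

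[3] M. M. Vasconcelos, T. T. Doan, and U. Mitra, "Improved convergence rate for a distributed two-time-scale gradient method under random quantization," in *Proc. IEEE CDC*, 2021.

[4] H. Reisizadeh, B. Touri, and S. Mohajer, "Distributed optimization over time-varying graphs with imperfect sharing of information," 2021, arXiv:2106.08469.

[5] S. Sarkar, A. Raghuvanshi, K. Chakrabarti, and M. Baranwal, "Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry," 2026, arXiv:2606.11339.

[6] A. Koloskova, S. U. Stich, and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," in *Proc. ICML*, 2019.

[7] K. Huang and S. Pu, "CEDAS: A compressed decentralized stochastic gradient method with improved convergence," 2023, arXiv:2301.05872.

[8] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

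[9] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," 2020, arXiv:2002.11787.

[10] M. Sun and K. Yuan, "Accelerated decentralized stochastic gradient descent for strongly convex optimization," 2026, arXiv:2606.07496.

[11] D. Kovalev, E. Gasanov, P. Richtárik, and A. Gasnikov, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," 2021, arXiv:2106.04469.

[12] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," 2026, arXiv:2606.12675.

[13] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," 2020, arXiv:2002.09268.

[14] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Gossip consensus algorithms via quantized communication," 2009, arXiv:0907.0748.

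[15] T. Sauerwald and H. Sun, "Tight bounds for randomized load balancing on arbitrary network topologies," 2012, arXiv:1201.2715.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[17] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[18] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework," *SIAM J. Optim.*, vol. 22, no. 4, 2012.

[19] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, 2012.

[20] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, vol. 199, 2023.

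[21] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, no. 3, 1987.
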